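# Structure-Preserving Diffusions by Switching Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models for symmetric data should keep the symmetry at every noise level. Lu, Szabados and Yu characterized the drifts that do so: their failure to be equivariant must be divergence-free with respect to the current marginal. The known arguments rest on uniqueness for the Fokker–Planck equation. This paper gives a short, self-contained proof that does not need that theorem. We switch from one drift to another at an intermediate time, keep the same noise, and use the independence of the future noise from the present state. The proof covers all continuous, locally Lipschitz drifts for which the process exists. It requires no densities, scores, moments or growth bounds, and it treats ODEs and SDEs at once.

## 1 INTRODUCTION

Diffusion models (Ho et al., 2020; Song et al., 2021) and diffusion bridges (Zhou et al., 2024) are often applied to data whose law is unchanged by rotations or reflections. One would like to know which dynamics retain this symmetry.

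An equivariant drift is enough, but it is not required. The main result of Lu, Szabados and Yu (2025, Proposition 1) gives the exact condition, also for drifts that depend on a conditioning variable. Their proof derives the Liouville equation, settles the case of ODEs, and passes to SDEs through the probability flow ODE. It uses separate lemmas on the score, the Laplacian and Lebesgue measure. Its last step concludes that two families of densities agree because they solve the same Fokker–Planck equation. That step carries the analytic content of the result, and it is not proved there.

This paper proves the characterization directly from the SDE. An orthogonal change of variables turns it into a comparison of two diffusions that differ only in their drifts. Necessity then follows by subtracting two instances of Itô's formula. Sufficiency follows from one telescoping sum, whose terms have mean zero by independence. Beyond Itô's formula and basic integration theory, we use only the Picard–Grönwall theory of Lipschitz ODEs.

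## 2 RELATED WORK

That equivariant drifts preserve invariant laws was shown for flows by Köhler et al. (2020) and for diffusions by Yim et al. (2023) and Mathieu et al. (2023). Horvat and Pfister (2024) studied the freedom to add a field that is divergence-free with respect to the marginals. The closest statement to our lemmas is Proposition 1 of Smith et al. (2026): two diffusions with the same noise coefficient and initial law have the same marginals exactly when their drifts differ by such a field. Together with a change of variables, it gives the shortest earlier route to the characterization that we know. It is obtained by comparing Fokker–Planck equations, and our proof of necessity is the same subtraction.

Sufficiency along that route needs a uniqueness theorem. Uniqueness of probability solutions can fail even with unit diffusion (Bogachev et al., 2021). It is usually obtained in one of three ways: from the superposition principle (Figalli, 2008; Trevisan, 2016), from energy estimates for sufficiently regular densities (e.g., Cont, 2026), or by duality with regular solutions of the backward Kolmogorov equation. Chen et al. (2024) use this duality to compare two drifts in generative models.

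Switching between two dynamics at an intermediate time is the idea behind the formula of Alekseev (1961) and Gröbner (1960). Its stochastic versions, and the associated telescoping sums, appear in Hudde et al. (2018) and Del Moral and Singh (2019). Our smoothing error is the Lipschitz case of the commutator of DiPerna and Lions (1989). Localizing to obtain a one-sided comparison is familiar from the continuity equation (Ambrosio et al., 2008, Section 8.1). Our contribution is to combine these ideas through one explicit random test function. It never requires us to differentiate a flow, solve a PDE or extract a convergent subsequence.

## 3 PRELIMINARY

### 3.1 Conditional Diffusion Processes

Fix $0<T\le\infty$ and a locally square-integrable $g:[0,T)\to\mathbb R$, which may vanish. A *drift* is a continuous map $b:\mathbb R^m\times[0,T)\to\mathbb R^m$. It is *locally Lipschitz* if it is Lipschitz in $x$ on every compact subset of its domain. A *diffusion with drift $b$* is a continuous adapted process satisfying

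$$
X_t=X_0+\int_0^t b(X_s,s)\,ds+M_t,\qquad M_t=\int_0^t g(s)\,dw_s,\qquad 0\le t<T, \tag{1}
$$

where $w$ is a Wiener process for the underlying filtration. In particular, the increments of $M$ after time $s$ are independent of $X_s$. Taking expectations in Itô's formula shows that the laws $\mu_t$ of $X_t$ satisfy

$$
\int\phi\,d\mu_t-\int\phi\,d\mu_0=\int_0^t\!\!\int\Big(b(\cdot,s)\cdot\nabla\phi+\tfrac12 g(s)^2\Delta\phi\Big)\,d\mu_s\,ds \tag{2}
$$

for all $\phi\in C_c^\infty(\mathbb R^m)$. This is the weak Fokker–Planck equation.

A *conditional diffusion* consists of a diffusion $X^y$ with drift $f(\cdot,y,\cdot)$ for each $y\in\mathbb R^n$. We write $\mu_t(\cdot\,|\,y)$ for the law of $X^y_t$. Unconditional models have $n=0$, and for bridges $y$ is the endpoint.

### 3.2 Invariant Laws and Distribution-preserving Fields

Let $\mathbf G$ be a group of pairs $(\kappa_1,\kappa_2)$ of orthogonal maps of $\mathbb R^m$ and $\mathbb R^n$. A conditional law is *$\mathbf G$-invariant* if

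$$
\mu(\kappa_1E\,|\,\kappa_2y)=\mu(E\,|\,y)
$$

for all Borel sets $E$, all $y$ and all $(\kappa_1,\kappa_2)\in\mathbf G$. When there is a density, this says that $p(\kappa_1x\,|\,\kappa_2y)=p(x\,|\,y)$ for almost every $x$.

As in Lu et al. (2025, Appendix B.3), $[\mathbf 0]_\mu$ denotes the set of vector fields $v$ such that

$$
\int\nabla\phi\cdot v\,d\mu=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^m).
$$

These are the distribution-preserving ODE drifts of that paper.

## 4 CHARACTERIZING STRUCTURE PRESERVATION

The original statement lists no regularity hypothesis, but it is false without one (Appendix B). We prove it under either of the following.

- **(L)** For each $y$, the drift $f(\cdot,y,\cdot)$ is locally Lipschitz.
- **(U)** For each $y$, equation (2) with $b=f(\cdot,y,\cdot)$ and initial law $\mu_0(\cdot\,|\,y)$ has only one solution. Uniqueness may be understood in any fixed class that contains the given marginals and is closed under orthogonal changes of variables.

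Hypothesis (U) is what the original proof uses implicitly, and we include it so that no generality is lost. Hypothesis (L) is the usual condition for an SDE to determine its solution. Under (L), we assume nothing about solutions of (2).

**Proposition 1** (Lu, Szabados and Yu). *Consider a conditional diffusion that satisfies (L) or (U) and has a $\mathbf G$-invariant initial law. Its marginals $\mu_t$ are $\mathbf G$-invariant for all $t\in[0,T)$ if and only if*

$$
\kappa_1^{-1}f(\kappa_1\,\cdot\,,\kappa_2y,t)-f(\cdot,y,t)\in[\mathbf 0]_{\mu_t(\cdot|y)} \tag{3}
$$

*for all $t\in(0,T)$, $y\in\mathbb R^n$ and $(\kappa_1,\kappa_2)\in\mathbf G$.*

The variance-preserving and variance-exploding SDEs and their bridges have drifts that are affine in $x$ on $[0,T)$, so they satisfy (L). When the paths extend continuously to $T$, invariance extends to $T$ by taking limits.

To see why the result should hold, note that $X=X^y$ and $Z=\kappa_1^{-1}X^{\kappa_2y}$ are diffusions with the same initial law. Call their drifts $b$ and $c$. The field in (3) is $c-b$, and invariance means that $X_t$ and $Z_t$ have the same law.

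Now follow $b$ until time $s$ and $c$ afterwards, without changing the noise. At time $t$ we arrive at $\Phi_{s,t}(X_s)$, where $\Phi$ is the random flow of $c$. This point is distributed as $Z_t$ when $s=0$, and it equals $X_t$ when $s=t$. Moving the switching time exchanges one drift for the other, so formally

$$
\frac{d}{ds}\,\phi\big(\Phi_{s,t}(X_s)\big)=\nabla(\phi\circ\Phi_{s,t})(X_s)\cdot(b-c)(X_s,s).
$$

The function $\phi\circ\Phi_{s,t}$ depends only on the noise after time $s$. Given that noise, it is a fixed test function and $X_s$ still has its original law. Condition (3) therefore makes the mean of the right side zero.

This calculation is only motivation. The proof in Appendix A cuts off and smooths the test function, and replaces the derivative by a finite difference.

## 5 DISCUSSION

The characterization rests on two properties of the noise: its law is unchanged by orthogonal maps, and its future is independent of the present state. The first reduces symmetry to a comparison of two drifts. The second lets us apply the divergence-free condition to a test function built from the future of the path. The group enters one element at a time, so it need not be finite or closed. Since no density or score appears, the same proof covers deterministic flows, empirical initial laws and data on lower-dimensional sets.

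## References

Alekseev, V. M. (1961). An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ. Ser. I Mat. Meh.*

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Bogachev, V. I., Krasovitskii, T. I., and Shaposhnikov, S. V. (2021). On uniqueness of probability solutions of the Fokker–Planck–Kolmogorov equation. *Sbornik: Mathematics*, 212(6):745–781.

Chen, Z., Katsoulakis, M. A., and Zhang, B. J. (2024). Robustness and structure preservation in flow-based generative models via Wasserstein path-space divergences. arXiv:2410.01244, revised version.

Cont, R. (2026). Mimicking diffusion processes with differential equations. arXiv:2607.25685.

Del Moral, P. and Singh, S. S. (2019). Backward Itô–Ventzell and stochastic interpolation formulae. arXiv:1906.09145.

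DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 98:511–547.

Figalli, A. (2008). Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *J. Funct. Anal.*, 254:109–153.

Gröbner, W. (1960). *Die Lie-Reihen und ihre Anwendungen*. Deutscher Verlag der Wissenschaften.

Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Horvat, C. and Pfister, J.-P. (2024). On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*.

Hudde, A., Hutzenthaler, M., Jentzen, A., and Mazzonetto, S. (2018). On the Itô–Alekseev–Gröbner formula for stochastic differential equations. arXiv:1812.09857.

Köhler, J., Klein, L., and Noé, F. (2020). Equivariant flows: exact likelihood generative learning for symmetric densities. *ICML*.

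Lu, H., Szabados, S., and Yu, Y. (2025). Diffusion models under group transformations. *AISTATS*. arXiv:2402.19369.

Mathieu, E., Dutordoir, V., Hutchinson, M. J., De Bortoli, V., Teh, Y. W., and Turner, R. E. (2023). Geometric neural diffusion processes. arXiv:2307.05431.

Smith, H. D., Trippe, B. L., and Linderman, S. W. (2026). Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21(22):1–41.

Yim, J., Trippe, B. L., De Bortoli, V., Mathieu, E., Doucet, A., Barzilay, R., and Jaakkola, T. (2023). SE(3) diffusion model with application to protein backbone generation. *ICML*.

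Zhou, L., Lou, A., Khanna, S., and Ermon, S. (2024). Denoising diffusion bridge models. *ICLR*.

## A DERIVATION OF THE CHARACTERIZATION

Sections A.1 and A.2 compare two diffusions, and Section A.3 deduces Proposition 1. In both lemmas, $X$ and $Z$ are diffusions with drifts $b$ and $c$, the same coefficient $g$, and marginals $\mu_t$ and $\nu_t$ with $\mu_0=\nu_0$. We write $B_R$ for the closed ball of radius $R$ about the origin.

### A.1 From Marginals to Drifts

**Lemma 1.** *If $\mu_t=\nu_t$ for all $t$, then $(c-b)(\cdot,t)\in[\mathbf 0]_{\mu_t}$ for all $t$.*

*Proof.* Subtracting (2) for $X$ from (2) for $Z$ gives

$$
\int_0^t\mathbb E\big[\nabla\phi(X_s)\cdot(c-b)(X_s,s)\big]\,ds=0\qquad\text{for all }t.
$$

The integrand is continuous in $s$ by bounded convergence, so it vanishes identically. ∎

### A.2 From Drifts to Marginals

**Lemma 2.** *If $c$ is locally Lipschitz and $(c-b)(\cdot,s)\in[\mathbf 0]_{\mu_s}$ for all $s>0$, then $\mu_t=\nu_t$ for all $t$.*

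*Proof.* Fix $t\in(0,T)$ and a 1-Lipschitz $\phi:\mathbb R^m\to[0,1]$. It suffices to prove $\mathbb E\phi(Z_t)\le\mathbb E\phi(X_t)$. Applying this also to $1-\phi$ gives equality, and such functions determine a law.

**The test function.** Fix $R>0$ and put $\bar c(x,s)=c(\pi(x),s)$, where $\pi$ is the nearest-point projection onto $B_{R+1}$. For $s\le t$, this drift is bounded and $L$-Lipschitz in $x$ for some $L$. Let $M$ be the noise driving $X$. For each path of $M$, Picard iteration gives a unique solution of

$$
\Phi_{s,r}(x)=x+\int_s^r\bar c\big(\Phi_{s,u}(x),u\big)\,du+M_r-M_s,\qquad s\le r\le t. \tag{4}
$$

By Grönwall's inequality, the solution is $K$-Lipschitz in $x$ with $K=e^{Lt}$, and it depends continuously on the path $(M_r-M_s)_{s\le r\le t}$ in the uniform norm. Define

$$
\psi_s(x)=\min\Big\{\phi\big(\Phi_{s,t}(x)\big),\ \Big(R-\max_{s\le r\le t}|\Phi_{s,r}(x)|\Big)_+\Big\}.
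$$

This random function has three properties.

1. It takes values in $[0,1]$, is $K$-Lipschitz, and vanishes outside $B_R$.
2. For $s\le r\le t$, we have $\psi_s\le\psi_r\circ\Phi_{s,r}$. Both sides follow the same trajectory, and the right side takes the maximum over a shorter interval.
3. It is independent of $X_s$, being a function of the increments of $M$ after time $s$.

We claim that

$$
\mathbb E\psi_0(X_0)\le\mathbb E\psi_t(X_t). \tag{5}
$$

The lemma follows from this claim. Indeed, the initial point and noise of $Z$ have the same joint law as $(X_0,M)$, and $Z$ solves (4) with its own noise as long as it stays in $B_R$. Hence

$$
\mathbb E\min\Big\{\phi(Z_t),\big(R-\max_{r\le t}|Z_r|\big)_+\Big\}\le\mathbb E\psi_0(X_0)\le\mathbb E\psi_t(X_t)\le\mathbb E\phi(X_t),
$$

and the left side increases to $\mathbb E\phi(Z_t)$ as $R\to\infty$.

**A term with mean zero.** Let $\rho$ be a smooth probability density supported in $B_\varepsilon$, where $0<\varepsilon<1$. Set

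$$
\psi_s^\varepsilon(x)=\int\psi_s(x+a)\rho(a)\,da,\qquad V_s=(\bar c-b)(X_s,s),\qquad D_s=\nabla\psi_s^\varepsilon(X_s)\cdot V_s .
$$

The function $\psi_s^\varepsilon$ is smooth, $K$-Lipschitz and supported in $B_{R+1}$, where $\bar c=c$. Thus $|D_s|$ is at most the constant $K\max_{B_{R+1}\times[0,t]}|c-b|$. Condition on the increments of $M$ after time $s$. Property 3 and the hypothesis give

$$
\mathbb ED_s=\mathbb E\int\nabla\psi_s^\varepsilon(x)\cdot(c-b)(x,s)\,d\mu_s(x)=0,\qquad 0<s\le t. \tag{6}
$$

**The telescoping sum.** Fix a sample path, and let $r=s+h\le t$ and $|a|\le\varepsilon$. The error terms below refer to $h\downarrow0$. They may depend on the path and on $\varepsilon$, but are uniform in $s$ and $a$. The noise cancels between (1) and (4):

$$
\Phi_{s,r}(X_s+a)-(X_r+a)=\int_s^r\Big[\bar c\big(\Phi_{s,u}(X_s+a),u\big)-b(X_u,u)\Big]\,du .
$$

The integrand is bounded along the path, so $\Phi_{s,u}(X_s+a)=X_u+a+O(h)$ for $u\in[s,r]$. The integrand is therefore within $L\varepsilon+O(h)$ of $V_u$. Since $V$ is uniformly continuous on $[0,t]$,

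$$
\big|\Phi_{s,r}(X_s+a)-(X_r+hV_r+a)\big|\le L\varepsilon h+o(h).
$$

Apply properties 2 and 1, and average over $a$ with weight $\rho$:

$$
\begin{aligned}
\psi_s^\varepsilon(X_s)&\le\psi_r^\varepsilon(X_r+hV_r)+KL\varepsilon h+o(h)\\
&=\psi_r^\varepsilon(X_r)+hD_r+KL\varepsilon h+o(h).
\end{aligned}
$$

The second line is Taylor's formula, as the second derivatives of $\psi_r^\varepsilon$ are bounded in terms of $\rho$ alone. Now take $h=t/N$ and sum over $s=0,h,\dots,t-h$. Almost surely, as $N\to\infty$,

$$
\psi_0^\varepsilon(X_0)-\psi_t^\varepsilon(X_t)-h\sum_{k=1}^N D_{kh}\le KL\varepsilon t+o(1).
$$

The left side is bounded by a constant that depends on neither $N$ nor the path. By (6), its mean is $\mathbb E\psi_0^\varepsilon(X_0)-\mathbb E\psi_t^\varepsilon(X_t)$ for every $N$. The reverse Fatou lemma therefore bounds this difference by $KL\varepsilon t$. Since $|\psi_s^\varepsilon-\psi_s|\le K\varepsilon$, letting $\varepsilon\to0$ proves (5). ∎

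### A.3 Invariance of the Marginals

**Proposition 1** (restated). *Under (L) or (U), and with a $\mathbf G$-invariant initial law, all marginals are $\mathbf G$-invariant if and only if (3) holds for all $t\in(0,T)$, all $y$ and all elements of $\mathbf G$.*

*Proof.* Fix $y$ and $(\kappa_1,\kappa_2)$, and put $X=X^y$ and $Z=\kappa_1^{-1}X^{\kappa_2y}$. An orthogonal image of a Wiener process is a Wiener process, so $X$ and $Z$ are diffusions with drifts

$$
b(x,t)=f(x,y,t),\qquad c(x,t)=\kappa_1^{-1}f(\kappa_1x,\kappa_2y,t).
$$

We have $\mathbb P(Z_t\in E)=\mu_t(\kappa_1E\,|\,\kappa_2y)$. Invariance at time $t$ thus means that $X_t$ and $Z_t$ have the same law for every such choice. This holds at $t=0$, and the field in (3) is $c-b$. Lemma 1 gives necessity, and Lemma 2 gives sufficiency under (L).

Under (U), Lemma 2 is not needed. By (3), the laws of $X_t$ satisfy (2) with $c$ in place of $b$. Testing with $\phi\circ\kappa_1$ shows that the laws of $\kappa_1X_t$ satisfy (2) with drift $f(\cdot,\kappa_2y,\cdot)$ and initial law $\mu_0(\cdot\,|\,\kappa_2y)$. By (U), they equal $\mu_t(\cdot\,|\,\kappa_2y)$. ∎

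## B LIMITATIONS

This section is not used in the proof. It explains why Proposition 1 has explicit hypotheses.

**Example 1** (Some well-posedness is necessary). Take $m=2$, $n=0$, $g=0$, $T=\infty$, and the group generated by $(x_1,x_2)\mapsto(x_1,-x_2)$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and define

$$
f(x_1,x_2)=\big(1,\ 2x_1\operatorname{clip}(x_2/x_1^2)\big)\quad(x_1\ne0),\qquad f(0,x_2)=(1,0).
$$

This drift is continuous and exactly equivariant, so (3) holds. Let $\xi$ and $\theta$ be independent and uniform on $(-2,-1)$ and $(-1,1)$, respectively. The process

$$
X_t=\begin{cases}\big(\xi+t,\ \theta\,(\xi+t)^2\big),&\xi+t\le0,\\[2pt] \big(\xi+t,\ |\theta|\,(\xi+t)^2\big),&\xi+t>0\end{cases}
$$

solves (1), starts from an invariant law, and has a density at every time. For $t\ge2$ it lies almost surely in the open upper half-plane, so its law is not invariant.

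**Remark 1** (Continuity of the drift). Changing a drift at a single instant does not change the process. Without continuity in time, one can therefore only ask for (3) at almost every $t$. For locally bounded measurable drifts satisfying (U), the proof above gives exactly that version. Sufficiency is unchanged. For necessity, apply the subtraction in Lemma 1 to a countable family of test functions that is $C^1$-dense among those supported in each ball $B_k$, $k\in\mathbb N$.
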